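# On Bias Reduction without Spurious Peaks in Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias reduction restores the height of peaks, but the estimate may show peaks which do not exist. We call an estimator of a univariate density *k-honest* if, whatever the density, with probability at least $1-\alpha$ its $k$th derivative has no more sign changes than that of the density. Thus $k=1$ concerns modes and $k=2$ inflection points. For a kernel of finite order whose Fourier transform equals one only at the origin, we construct a $k$-honest estimator whose MISE is at most a constant times that of the kernel estimator. The constant is the same for all sample sizes $n\ge2$, all bandwidths and all square integrable densities. We also find the minimax rate of $k$-honest estimators in $L^p$, $2\le p\le\infty$, over sufficiently large Hölder balls of compactly supported densities. In the uniform norm, smoothness can be exploited up to order $k+2$ and no further. The limiting rates are $n^{-3/7}$ for modes and $n^{-4/9}$ for inflection points.

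## 1. Introduction

A density estimate is often judged by its peaks and troughs, and the ordinary kernel estimator flattens both. See Silverman (1986) and Wand and Jones (1995) for general accounts.

To repair this, Kim, Park and Kim, following Choi and Hall (1998) and Cheng, Choi, Fan and Hall (2000), averaged tangent lines of the kernel estimator. Their estimator has bias $O(h^4)$, and its variance changes only by a constant factor. Such estimators give no guarantee that the peaks they show are real.

Guarantees of this kind have been studied separately. Donoho (1988) showed that the number of modes has a lower confidence bound valid for all densities. Davies and Kovac (2004) used the density with fewest modes in a confidence band, and obtained the rate $(\log n/n)^{1/3}$ away from the extremes. In regression, Mammen (1991) restricted the sign changes of a derivative. Davies, Kovac and Meise (2009) minimized the number of extremes or of inflection points in a multiscale confidence region. They obtained the rates $(\log n/n)^{1/3}$ and $(\log n/n)^{2/5}$ between such points, and also proposed smoothing under the selected shape. Dümbgen and Walther (2008), Schmidt-Hieber, Munk and Dümbgen (2013) and Li, Munk, Sieling and Walther (2020) gave simultaneous confidence statements on the location of features. To our knowledge, it has not been determined how much higher-order accuracy is compatible with a guarantee against spurious features.

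In this paper we answer this question for the number of sign changes of one given derivative. We propose a correction which can be applied to a pilot estimator of any form. For finite-order kernels satisfying condition (6) below, it costs only a constant factor in mean integrated squared error (MISE), at every square integrable density. In $L^p$ with $p>2$ there is a barrier which no honest estimator can pass. With a rate-optimal pilot, the correction attains the best possible rate over Hölder balls of compactly supported densities. The correction is theoretical: its constants are large, and we give no efficient algorithm.

Section 2 introduces the estimator through an example, states its properties, and makes it a probability density when modes or inflection points are counted. Section 3 tabulates the rates. Proofs are in the Appendix.

## 2. The Proposed Estimator

### 2.1 The Estimator

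Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $\mathbb R$. Fix an integer $k\ge1$, a level $\alpha\in(0,1)$ and $p\in[2,\infty]$. Write $\|\cdot\|$ for the $L^p(\mathbb R)$ norm, $d$ for the corresponding distance, and
$$R(T,f)=\{E_f\|T-f\|^2\}^{1/2}$$
for the risk of an estimator $T$. For $p=2$, $R^2$ is the MISE.

Let $\phi_b$ be the $N(0,b^2)$ density. For a function $w$ in some $L^q$, $1\le q\le\infty$, put
$$S(w)=\sup_{b>0}\,\{\text{number of sign changes of }(w*\phi_b)^{(k)}\}.$$
Normal convolution does not increase the number of sign changes (Karlin (1968); see also Silverman (1981)). Hence $S(w)$ is the ordinary number of sign changes of $w^{(k)}$ whenever this derivative is a bounded piecewise continuous function plus finitely many point masses. For $k=1$, a density with $j$ modes has $S=2j-1$. We call $T$ **$k$-honest** if
$$P_f\{S(T)\le S(f)\}\ge1-\alpha\quad\text{for every density } f. \tag{1}$$

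A heuristic example shows what (1) may cost. Suppose that $f(x)=1+x^3-\ell^2x$ near zero. There is a peak of width about $\ell$ and height about $\ell^3$. If $n\ell^7$ is small, the data cannot distinguish $f$ from a density without this peak, and so an honest estimator must often omit it. The uniform error can then be of order $n^{-3/7}$, although $f$ is locally a cubic. The integrated squared error, however, is only of order $1/n$. Even one such peak per bandwidth would cost no more than the usual variance $1/(nh)$.

Testing the peaks one at a time would add a logarithmic factor. We therefore test their total number, using a histogram whose bins are chosen by a pilot estimator.

Let the pilot $\bar f$ be any estimator based on the first $\lfloor n/2\rfloor$ observations, with values in $L^p$. If $p=\infty$, we require values in $C_0$, the continuous functions vanishing at infinity. Let $P'$ be the empirical distribution of the other observations, and let
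$$\mathcal S_m=\{v\in L^p\cap C_0: S(v)\le m\}.$$

A *grid* $\mathcal I$ is a finite, possibly empty, set of disjoint dyadic intervals $[i2^j,(i+1)2^j)$. For a function or measure $w$, let $w_I$ be its mass on $I$ divided by the length $|I|$, and let $\Pi_{\mathcal I}w=\sum_{I\in\mathcal I}w_I1_I$. If $p<\infty$, put $\nu_I=1/(n|I|)$. If $p=\infty$, put $\nu_I=(1+\log i)/(n|I|)$, where $I$ is the $i$th shortest interval of the grid, with ties ordered from left to right. Define
$$\sigma(w,\mathcal I)=\Big\|\sum_{I\in\mathcal I}\{\nu_I(|w_I|+\nu_I)\}^{1/2}1_I\Big\|, \tag{2}$$
$$D_m(w,\mathcal I)=\inf\{\|\Pi_{\mathcal I}(w-g)\|: g\text{ a density},\ S(g)<m\}, \tag{3}$$
where $\inf\emptyset=\infty$. The first measures the noise of a histogram, and the second the evidence for at least $m$ sign changes.

Choose a tolerance $\varepsilon>0$ and let $\mathcal T=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Put $\kappa_j=6j(\kappa/\alpha)^{1/2}$, where $\kappa=\kappa(p)$ is the constant of Lemma A.1.

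*Step 1.* For $t\in\mathcal T$, let $m_t$ be the least $m\ge0$ with $d(\bar f,\mathcal S_m)\le t$.

*Step 2.* For $j=1,2,\dots$, consider the grids with $D_{m_t}(\bar f,\mathcal I)\ge t/j$. If there are any, let $\mathcal I_{tj}$ minimize $\sigma(\bar f,\mathcal I)$ among them to within $\varepsilon$. Call $t$ *confirmed* if
$$D_{m_t}(P',\mathcal I_{tj})>\kappa_j\,\sigma(P',\mathcal I_{tj})\quad\text{for some } j. \tag{4}$$

*Step 3.* Let $\hat t$ be the least element of $\mathcal T$ such that all $t\ge\hat t$ in $\mathcal T$ are confirmed. The proposed estimator is a function $\tilde f\in\mathcal S_{m_{\hat t}}$ with $\|\tilde f-\bar f\|\le2\hat t$.

Each $m_t$ is finite, because compactly supported smooth splines are dense. All large $t$ have $m_t=0$ and are confirmed. We take $\tilde f$ from a fixed countable dense subset of $\mathcal S_{m_{\hat t}}$ consisting of normal convolutions, and we always choose the first admissible grid or function in a fixed enumeration. Then $\tilde f$ is measurable in the data and analytic in $x$.

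**Theorem 2.1 (Honesty of $\tilde f$).** *For every pilot, every $n\ge2$ and every $\varepsilon>0$, the estimator $\tilde f$ is $k$-honest.*

The next theorem needs no smoothness, boundedness or tail condition. Let $\varphi_w$ denote the Fourier transform of $w$.

**Theorem 2.2 (MISE of $\tilde f$).** *Let $p=2$ and let $r\ge1$ be an integer. There is $C=C(k,r,\alpha)$ such that, for every square integrable density $f$, every pilot, every $n\ge2$ and every $h>0$,*
$$\mathrm{MISE}(\tilde f)\le C\Big\{\mathrm{MISE}(\bar f)+\int\min(1,|hs|^{2r})|\varphi_f(s)|^2ds+\frac1{nh}+\varepsilon^2\Big\}. \tag{5}$$

Now let $\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\}$, where $K\in L^1\cap L^2$, $\int K=1$ and
$$|1-\varphi_K(s)|\ge c\min(1,|s|^r)\quad\text{for all } s, \tag{6}$$
for some $c>0$ and some integer $r\ge1$.

**Corollary 2.1 (Constant factor).** *Assume (6). Let $p=2$ and $\varepsilon=(nh)^{-1/2}$, and let the pilot be the kernel estimator with the same $K$ and $h$. Then $\tilde f$ is $k$-honest and*
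$$\mathrm{MISE}(\tilde f)\le C(K,k,\alpha)\,\mathrm{MISE}(\hat f_h)$$
*for all $n\ge2$, all $h>0$ and all square integrable densities.*

Remark 2.1 : The skewed estimator. Every square integrable probability density $K$ satisfies (6) with $r=2$. The estimator of Kim, Park and Kim, with the normal kernel, weight $\lambda>0$ and $l^2=(1+2\lambda)/(2\lambda)$, is a kernel estimator with
$$\varphi_K(s)=e^{-s^2/2}\,\frac{1+2\lambda(\cos ls+ls\sin ls)}{1+2\lambda}\le e^{-s^2/2}(1+s^2/2).$$
Here we used $\cos y+y\sin y\le1+y^2/2$. So (6) holds with $r=4$.

For $\beta>0$ and $r=\lceil\beta\rceil$, let $\Sigma(\beta,L)$ be the set of densities in $C^{r-1}(\mathbb R)$ which vanish outside $[0,1]$ and satisfy
$$|f^{(r-1)}(x)-f^{(r-1)}(y)|\le L|x-y|^{\beta-r+1}.$$
For large $L$, the minimax risk of unrestricted estimators over this class has exact order
$$\psi_n=n^{-\beta/(2\beta+1)}\quad(p<\infty),\qquad \psi_n=(\log n/n)^{\beta/(2\beta+1)}\quad(p=\infty),$$
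and kernel estimators attain it (Khasminskii (1978), Bretagnolle and Huber (1979); see Giné and Nickl (2016)). Honesty adds exactly one term.

**Theorem 2.3 (Minimax rate).** *Let $\beta>0$, $2\le p\le\infty$ and*
$$\rho_n=\psi_n+n^{-(k+2+1/p)/(2k+5)}.$$

*(i) For every pilot and every $f\in\Sigma(\beta,L)$,*
$$R(\tilde f,f)\le C\{R(\bar f,f)+\rho_n+\varepsilon\}.$$

*(ii) If $L\ge L_0(\beta,k)$ and $n$ is large, every $k$-honest estimator $T$ satisfies*
$$\sup_{f\in\Sigma(\beta,L)}R(T,f)\ge c\rho_n.$$

*The constants $C,c>0$ depend only on $k,p,\alpha,\beta,L$. In particular, for $L\ge L_0$ the minimax risk of $k$-honest estimators has exact order $\rho_n$.*

Remark 2.2 : Unknown smoothness. Steps 1–3 use neither $\beta$ nor $L$. If $\varepsilon=1/n$ and the pilot attains $\psi_n$ over a range of classes, then $\tilde f$ attains $\rho_n$ over the same range.

Remark 2.3 : The source of the barrier. The second term of $\rho_n$ is forced by a fixed one-parameter family of infinitely differentiable densities. It is also a lower bound for estimators whose mean satisfies $S(E_fT)\le S(f)$ for all $f$, as that of the normal kernel estimator does.

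Remark 2.4 : Scope. Condition (1) controls the number of features for one $k$, and says nothing about their positions. Also, Theorem 2.3(ii) is a worst-case statement, in which the least favourable density changes with $n$.

### 2.2 Corrections for Nonnegativity

The function $\tilde f$ need not be a density. Glad, Hjort and Ushakov (2003) correct an estimate by lowering it and taking the positive part. This creates neither modes nor inflection points. When mass is missing, it can be supplied by a long, low, convex tail.

**Theorem 2.4 (Nonnegativity).** *Let $k=1$ or $2$. From $\tilde f$ one can construct a probability density $\tilde f^*$ such that $S(\tilde f^*)\le\max\{S(\tilde f),k\}$ and*
$$\|\tilde f^*-f\|\le2\|\tilde f-f\|+\varepsilon$$
*for every density $f\in L^p$.*

Every density has $S(f)\ge k$, by Rolle's theorem applied to $f*\phi_b$ and its derivatives. Therefore, for $k\le2$, Theorems 2.1–2.3 and Corollary 2.1 hold with $\tilde f^*$ in place of $\tilde f$.

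## 3. Numerical Values of the Rates

For $2<p<\infty$, the two terms of $\rho_n$ balance at
$$\beta^*=\frac{(k+2)p+1}{p-2},$$
and for $p=\infty$ the threshold is $\beta^*=k+2$. Honesty leaves the rate unchanged if $\beta\le\beta^*$, and smoothness beyond $\beta^*$ does not improve the exponent. The following values come from Theorem 2.3; no simulation is involved.

| $p$ | $\beta^*$, modes | rate for $\beta>\beta^*$ | $\beta^*$, inflections | rate for $\beta>\beta^*$ |
|---|---|---|---|---|
| 2 | $\infty$ | no barrier | $\infty$ | no barrier |
| 3 | 10 | $n^{-10/21}$ | 13 | $n^{-13/27}$ |
| 4 | 6.5 | $n^{-13/28}$ | 8.5 | $n^{-17/36}$ |
| $\infty$ | 3 | $n^{-3/7}$ | 4 | $n^{-4/9}$ |

Consider $\beta=4$, the case for which skewing was designed. The MISE rate $n^{-8/9}$ is compatible with either guarantee. The uniform rate $(\log n/n)^{4/9}$ is compatible with honesty about inflection points, but not with honesty about modes.

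## Appendix : Proofs of the Theorems

Constants $C,c>0$ may depend on $k,p,\alpha,r$, and in A.5 also on $\beta,L$. For an interval $J$, $5J$ is the closed interval with the same centre and five times the length.

The *pattern* of a function on an interval is its sequence of signs, with zeros and repetitions deleted. Replacing a piece of a function by one whose pattern is a subsequence of the old pattern cannot increase the total number of sign changes.

The *jet* of $w$ at a point is $(w,w',\dots,w^{(k-1)})$. Jets at the two ends of an interval of length $\ell$ determine a unique Hermite polynomial $w$ of degree less than $2k$. If $\ell^j|w^{(j)}|\le e$ at both ends for all $j<k$, then $|w|+\ell^k|w^{(k)}|\le Ce$ on the interval.

A *mesh* is a partition of $\mathbb R$ into dyadic intervals, called cells, whose lengths are bounded below and differ by at most a factor 2 between neighbours.

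### A.1 Proof of Theorem 2.1 and a risk bound

For a fixed grid put $\xi=\Pi_{\mathcal I}(P'-f)$. The map $x\mapsto\{\nu(|x|+\nu)\}^{1/2}$ has Lipschitz constant $1/2$. Hence both $\sigma(w,\mathcal I)$ and, when finite, $D_m(w,\mathcal I)$ are 1-Lipschitz functions of $\Pi_{\mathcal I}w$. Also, $\Pi_{\mathcal I}$ is a contraction of $L^p$.

**Lemma A.1.** *There is $\kappa=\kappa(p)\ge1$ such that, for every density $f$, every grid and every $y\ge1$,*
$$E\|\xi\|^4\le\kappa\,\sigma(f,\mathcal I)^4,\qquad P\{\|\xi\|>y\,\sigma(P',\mathcal I)\}\le16\kappa/y^2.$$

*Proof.* We may assume that the grid is not empty. Put $\sigma_I=\{\nu_I(f_I+\nu_I)\}^{1/2}$. Since $P'$ uses at least $n/2$ observations, Bernstein's inequality gives
$$P(|\xi_I|>4y\sigma_I)\le2\exp(-yn|I|\nu_I),\qquad y\ge1.$$
If $p<\infty$, then $E|\xi_I|^{4p}\le C\sigma_I^{4p}$. Minkowski's inequality in $L^4(P)$, applied to $\sum|I||\xi_I|^p$, gives $E\|\xi\|^{4p}\le C\sigma(f,\mathcal I)^{4p}$. If $p=\infty$, then for $y\ge2$
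$$P\{\|\xi\|>4y\sigma(f,\mathcal I)\}\le2\sum_i(ei)^{-y}\le4e^{-y}.$$
The first claim follows in both cases.

Write $\hat\sigma=\sigma(P',\mathcal I)$ and let $\hat\sigma_I$ be its terms. Since $\nu_I\le\hat\sigma_I$, we have $\sigma_I\le\hat\sigma_I+(\hat\sigma_I|\xi_I|)^{1/2}$. Hence $\sigma(f,\mathcal I)\le\hat\sigma+(\hat\sigma\|\xi\|)^{1/2}$. If $\|\xi\|>y\hat\sigma$, it follows that $\sigma(f,\mathcal I)\le2y^{-1/2}\|\xi\|$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.1.* This is the usual argument for testing in a fixed order. Condition on the pilot. If $m_t\le S(f)$ for all $t\in\mathcal T$, there is nothing to prove. Otherwise let $t^*$ be the largest $t\in\mathcal T$ with $m_t>S(f)$.

If $S(\tilde f)>S(f)$, then $\hat t\le t^*$, and so $t^*$ is confirmed. Taking $g=f$ in (3) gives $D_{m_{t^*}}(P',\mathcal I)\le\|\xi\|$. By Lemma A.1, $t^*$ is confirmed with probability at most $\sum_j16\kappa/\kappa_j^2<\alpha$. ∎

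**Lemma A.2.** *Let $f\in L^p$ be a density. Suppose that a grid $\mathcal I^*$ and numbers $C_0\ge1$, $\rho\ge0$ satisfy $\sigma(f,\mathcal I^*)\le\rho$ and*
$$d(f,\mathcal S_{S(g)})\le C_0\|\Pi_{\mathcal I^*}(f-g)\|+\rho$$
*for all densities $g$ with $S(g)<\infty$. Then $R(\tilde f,f)\le C\{R(\bar f,f)+\rho+\varepsilon\}$, where $C=C(C_0,p,\alpha)$.*

*Proof.* Condition on the pilot. Put $\delta=\|\bar f-f\|$, $\eta=\delta+\rho+\varepsilon$ and $j=\lceil2C_0\rceil$. Let $t\in\mathcal T$ satisfy $t\ge C_1\eta$, with $C_1$ large. If $g$ is a density with $S(g)<m_t$, then
$$t<d(\bar f,\mathcal S_{S(g)})\le C_0\|\Pi_{\mathcal I^*}(\bar f-g)\|+(C_0+1)\delta+\rho.$$
So $D_{m_t}(\bar f,\mathcal I^*)\ge t/j$. Therefore $\mathcal I_{tj}$ exists, and
$$\sigma(f,\mathcal I_{tj})\le\sigma(\bar f,\mathcal I^*)+\varepsilon+\delta\le2\eta.$$

If $t$ is not confirmed, then on this grid
$$t/j-\delta-\|\xi\|\le\kappa_j(2\eta+\|\xi\|).$$
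This forces $\|\xi\|\ge ct$, which has probability at most $C(\eta/t)^4$ by Lemma A.1. Either $\hat t=\varepsilon$ or $\hat t/2$ is unconfirmed. Thus
$$E(\hat t^{\,2}\mid\bar f)\le C\eta^2+C\sum_{t\in\mathcal T,\ t\ge C_1\eta}t^2(\eta/t)^4\le C\eta^2.$$
Now use $\|\tilde f-f\|\le\delta+2\hat t$. ∎

### A.2 From histograms to functions

We must show that if $g$ has nearly the same histogram as a smooth function $u$, then some function with at most $S(g)$ sign changes is close to $u$ itself. We first remove the excursions of $g$ which the histogram does not see.

**Lemma A.3.** *Let $(F_i)_{i\in\mathbb Z}$ be a mesh, listed in order. Divide each cell into $N_0$ equal pieces, where $N_0$ is the least power of two with $N_0\ge6k^2$, and let $\Pi$ denote averaging over the pieces. Let $g$ be a normal convolution of a density, with $S(g)=m<\infty$. There are points $x_i\in F_i$ and a function $v\in\mathcal S_m\cap C^{k-1}$, with bounded piecewise continuous $k$th derivative, such that for every polynomial $q$ of degree less than $k$,*
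$$|F_i|^j|(v-q)^{(j)}(x_i)|\le C\sup_{F_i}|\Pi(g-q)|,\qquad j<k, \tag{A.1}$$
$$\sup_{F_i}|v-q|\le C\sup_{F_{i-1}\cup F_i\cup F_{i+1}}|\Pi(g-q)|. \tag{A.2}$$
*Here $C$ depends only on $k$.*

*Proof.* Group the first $6k^2$ pieces of $F_i$ into $2k$ blocks of $3k$ consecutive pieces. Put $w=g-q$, $e=\sup_{F_i}|\Pi w|$ and $\ell=|F_i|/N_0$.

Suppose first that $g^{(k)}$ does not change sign on some block. Let $x_i$ be its midpoint, and prescribe there the jet of $g$. The $j$th difference of $j+1$ consecutive averages of $w$ equals $\ell^jw^{(j)}$ at some point of those pieces. So, for each $j<k$, each third of the block contains a point where $\ell^j|w^{(j)}|\le2^je$. Since $w^{(k-1)}$ is monotone on the block, the bound for $j=k-1$ holds throughout the middle third. Successive integration gives (A.1).

Suppose instead that $g^{(k)}$ changes sign on every block. Let $x_i$ separate the first $k$ blocks from the last $k$. Prescribe there the jet of the polynomial of degree less than $k$ which has the same averages as $g$ on the first $k$ pieces. Then (A.1) follows from equivalence of norms on polynomials.

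In both cases $x_{i+1}-x_i$ is comparable with $|F_i|$. We now define $v$ on $[x_i,x_{i+1}]$.

If $g^{(k)}$ has at least $k$ sign changes there, let $v$ be the Hermite polynomial of the prescribed jets. The pattern of $v^{(k)}$ has length at most $k$, so it is a subsequence of that of $g^{(k)}$. By (A.1), $|v-q|\le C\sup_{F_i\cup F_{i+1}}|\Pi w|$ on this interval.

If $g^{(k)}$ has fewer than $k$ sign changes there, both prescribed jets are those of $g$, and we put $v=g$. To obtain the same bound, rescale so that the interval is $[0,1]$ and $|w^{(j)}|\le1$ at both ends for $j<k$. Suppose that $|w|>k$ somewhere. By induction and the mean value theorem, for each $j\le k$ the function $w^{(j)}$ takes $j+1$ values of alternating sign and modulus greater than $k-j$. For $j=k$ this gives $k$ sign changes, a contradiction. So $|w|\le k$.

This proves (A.2), and $v^{(k)}$ has at most $m$ sign changes. Taking $q=0$ shows that $v\in L^p\cap C_0$ and that $v^{(k)}$ is bounded. ∎

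Next we restore $u$ wherever its $k$th derivative is large. Absorbing a mismatch in an interval where a derivative is large is a familiar device in shape-preserving approximation; see DeVore (1977).

Let $u\in C^{r-1}$ have compact support, and put
$$\Omega(Z)=|Z|^{r-1}\sup_{x,y\in Z}|u^{(r-1)}(x)-u^{(r-1)}(y)|.$$
If $r>k$, put $M_J=|J|^k\sup_{5J}|u^{(k)}|$. Define
$$\tau_J=\begin{cases}\Omega(5J)+M_J,& r>k\text{ and }u^{(k)}\text{ has at least two zeros in }5J,\\ \Omega(5J),&\text{otherwise.}\end{cases}$$

**Lemma A.4.** *There is a power of two $N=N(k,r)$ with the following property. Given a mesh, divide each cell $J$ into $N$ equal pieces, let $\Pi$ denote averaging over the pieces, and put $\tau=\sum_J\tau_J1_J$. Then every density $g$ with $S(g)=m<\infty$ satisfies*
$$d(u,\mathcal S_m)\le C\{\|\Pi(g-u)\|+\|\tau\|\}.$$

*Proof.* The lengths of the pieces are bounded below, so $\Pi(g*\phi_b)\to\Pi g$ in $L^p$ as $b\to0$. Since $S(g*\phi_b)\le m$, we may assume that $g$ is a normal convolution.

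Divide each cell into $A$ equal parts, where $A$ is a power of two chosen below. Apply Lemma A.3 to this finer mesh, so that $N=AN_0$. Let $e_J$ be the supremum of $|\Pi(g-u)|$ over $J$ and its two neighbours. Then $\|\sum e_J1_J\|\le C\|\Pi(g-u)\|$.

Take for $q$ in (A.2) a Taylor polynomial of $u$. If $r\le k$, we get $\sup_J|v-u|\le C(e_J+\tau_J)$, and the proof is complete. If $r>k$, we get
$$\sup_J|v-u|\le C(e_J+M_J). \tag{A.3}$$

Call $J$ *strong* if $M_J>B(e_J+\tau_J)$, where $B\ge2$ is large. For a strong cell, $u^{(k)}$ has at most one zero in $5J$. Also, $|J|^ku^{(k)}$ is within $M_J/B$ of a polynomial of degree less than $r$ on $5J$. By equivalence of norms on such polynomials, there is $\gamma=\gamma(r)>0$ such that, for large $B$, the cell $J$ contains an interval $G$ of length $\gamma|J|$ on which
$$s_J|J|^ku^{(k)}\ge\gamma M_J \tag{A.4}$$
for some sign $s_J$.

Let $y_J$ be the midpoint of $G$. If $A\ge8/\gamma$, the first and last quarters of $G$ contain points $y_J^-$ and $y_J^+$ from among the $x_i$. Apply (A.1) with the Taylor polynomial of $u$ at each of these points. For $j<k$,
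$$|J|^j|(v-u)^{(j)}(y_J^\pm)|\le CA^{j}(e_J+A^{-k}M_J)\le C(A^{k-1}/B+1/A)M_J.$$
Let $w_J$ consist of the two Hermite polynomials on $[y_J^-,y_J]$ and $[y_J,y_J^+]$ which have the jets of $v-u$ at $y_J^\pm$ and zero jet at $y_J$. Choose first $A$ and then $B$ so large that
$$|w_J|+|J|^k|w_J^{(k)}|\le\gamma M_J/2.$$
Then $(u+w_J)^{(k)}$ has sign $s_J$ on $(y_J^-,y_J^+)$. Its integral over this interval equals that of $v^{(k)}$. Hence $v^{(k)}$ also takes the sign $s_J$ there.

There are finitely many strong cells. For each maximal run $J_1,\dots,J_l$ of consecutive strong cells, replace $v$ by
$$u+w_{J_1}\ \text{ on }[y_{J_1}^-,y_{J_1}],\qquad u\ \text{ on }[y_{J_1},y_{J_l}],\qquad u+w_{J_l}\ \text{ on }[y_{J_l},y_{J_l}^+].$$
The jets agree at all joins. Between $y_{J_i}$ and $y_{J_{i+1}}$, the function $u^{(k)}$ has at most one zero. So the new pattern is that of $(s_{J_1},\dots,s_{J_l})$, which is a subsequence of the old pattern. The new function therefore belongs to $\mathcal S_m$.

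It equals $u$ on the interior cells of a run. On a cell which is not strong, its error is at most $C(e_J+\tau_J)$ by (A.3). An end cell $J$ of a run has a neighbour $J'$ which is not strong. Since $J\subset5J'$, (A.4) gives
$$M_J\le CM_{J'}\le C(e_{J'}+\tau_{J'}).$$
So the error on $J$ is at most $C(e_J+e_{J'}+\tau_{J'})$. Taking $L^p$ norms proves the lemma. ∎

### A.3 Choice of the mesh

Let $u\not\equiv0$ be as above, and let $h$ be an integer power of two. Let $N_u$ be the number of dyadic intervals of length $h$ which meet the support of $u$. Let $H$ be a positive function such that
$$H(x)\le H(y)e^{|x-y|/h},\qquad |u|\le H,\qquad\text{and }h^k|u^{(k)}|\le H\text{ if }r\ge k+3.$$
Put $H_J=\inf_{5J}H$. We use a stopping rule of Whitney type. A dyadic interval $J$ is *split* in either of two cases:

(a) $|J|>h$ and $5J$ meets the support of $u$;

(b) $r\ge k+3$, $|J|\le h$, $u^{(k)}$ has at least two zeros in $5J$, and $M_J^2>H_J/(n|J|)$.

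The family $\mathcal B$ of intervals satisfying (b) is finite. If $J$ is split and $5J'\supset5J$, then $J'$ is split. The maximal unsplit intervals therefore partition $\mathbb R$. They form a mesh. Indeed, if two neighbours had $|J'|\ge4|J|$, the parent $\hat J$ of $J$ would satisfy $5\hat J\subset5J'$, and $J'$ would be split.

Let $\mathcal I_\Lambda$ be the grid of those pieces in Lemma A.4 whose length is at most $\Lambda$, where $\Lambda\ge\max(1,h)$. On the other pieces $u=0$, and the histogram of any density has norm at most $\Lambda^{-1/2}$. Put $\sigma^*=\sup_\Lambda\sigma(u,\mathcal I_\Lambda)$. Applying Lemmas A.2 and A.4 with $\mathcal I^*=\mathcal I_\Lambda$ and letting $\Lambda\to\infty$, we obtain
$$R(\tilde f,f)\le C\{R(\bar f,f)+\varepsilon+\|f-u\|+\|\tau\|+\sigma^*\}. \tag{A.5}$$

We record three properties of the mesh.

* For each $i\ge0$ there are at most $CN_u$ cells of length $2^ih$. If $i\ge1$, then $u=0$ on such a cell and $\tau_J=0$.
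* If $|J|\le h$, then $\tau_J\le2\Omega(5J)+\{H_J/(n|J|)\}^{1/2}$. For $r\ge k+3$ this holds because (b) fails. For $k<r\le k+2$, two zeros and Rolle's theorem give $M_J\le\Omega(5J)$.
* Call a cell *short* if $|J|<h$. Its parent lies in $\mathcal B$ and has $M_{\hat J}\le CH_{\hat J}$. Hence $1/(n|J|)\le CH_J$.

Each term in (2) for $u$ is at most $(\nu_I|u_I|)^{1/2}+\nu_I$. It follows that, for $p<\infty$,
$$\|\tau\|^p+(\sigma^*)^p\le C\Big[\sum_Qh\,\Omega(5Q)^p+\sum_{|J|\le h}|J|\Big(\frac{H_J}{n|J|}\Big)^{p/2}+\frac{N_uh}{(nh)^p}\Big]. \tag{A.6}$$
Here $Q$ runs over all dyadic intervals of length $h$, and $J$ over cells. It remains to count the short cells.

**Lemma A.5.** *Let $r\ge k+3$ and $c_0\in(0,1)$. There is a subfamily $\mathcal B_0\subset\mathcal B$, and for each $J\in\mathcal B_0$ an interval $Z_J$ with centre $z_J$, such that, with $a_J=|u^{(k+2)}(z_J)|$:*

*(i) each $J'\in\mathcal B$ can be assigned to some $J\in\mathcal B_0$ with $|J|\le|J'|$ and $H_{J'}\le CH(z_J)$, and at most $C$ intervals of each length are assigned to the same $J$;*

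*(ii) $a_J^2|J|^{2k+5}\ge cH(z_J)/n$;*

*(iii) $\Omega(Z_J)=c_0a_J|Z_J|^{k+2}>0$;*

*(iv) no point lies in more than $2r+1$ of the $Z_J$.*

*Proof.* Go through $\mathcal B$ in order of increasing length, and keep $J$ if $5J$ is disjoint from the enlargements of the intervals already kept. Let $z_J$ maximize $|u^{(k+2)}|$ on $5J$. Assign each $J'$ to a kept $J$ of no greater length with $5J\cap5J'\ne\emptyset$. This gives (i).

Both $u^{(k)}$ and $u^{(k+1)}$ vanish somewhere in $5J$, so $M_J\le25a_J|J|^{k+2}$. Together with (b), this gives (ii).

Let $Z$ have centre $z_J$. If $u^{(k)}$ has at least $r$ zeros in $Z$, then each of $u^{(k+2)},\dots,u^{(r-1)}$ vanishes somewhere in $Z$, and therefore
$$a_J\le\Omega(Z)/|Z|^{k+2}. \tag{A.7}$$
This applies to all large $Z$. The right side is continuous in $|Z|$ and tends to zero with $|Z|$, so some $Z_J$ satisfies (iii). By (A.7), $Z_J$ contains fewer than $r$ of the disjoint intervals $5J'$, $J'\in\mathcal B_0$. Thus $x\in Z_J$ only if fewer than $r$ of these lie between $x$ and $z_J$. This proves (iv). ∎

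### A.4 Proofs of Theorem 2.2 and Corollary 2.1

The integral in (5) decreases with $r$, so we may assume that $r\ge k+3$. We may also assume that $h$ is a power of two. Put
$$\rho^2=\int\min(1,|hs|^{2r})|\varphi_f(s)|^2ds+\frac1{nh}.$$

Let $W\in C^\infty$ be supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $W_h=h^{-1}W(\cdot/h)$. We have
$$|1-\varphi_W(s)|+|s^r\varphi_W(s)|\le C\min(1,|s|^r).$$
Write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to those dyadic intervals of length $h$ which have probability at least $1/n$. Take $u=W_h*f_1$, so that $N_u\le Cn$.

For $j=0$ and $j=r$, the function $h^j(W_h*f_2)^{(j)}$ is bounded by $C/(nh)$ and has $L^1$ norm at most $C$. With Plancherel's identity, this gives
$$\|f-u\|^2+h^{2r}\|u^{(r)}\|^2\le C\rho^2. \tag{A.8}$$
If $u\equiv0$, apply Lemma A.2 with the empty grid. Otherwise take
$$V=|u|+h^k|u^{(k)}|,\qquad H(x)=\max_yV(y)e^{-|x-y|/h}.$$
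Then $H(x)\le Ch^{-1}\int e^{-|x-y|/h}f(y)dy$, and so $\int H\le C$.

By the Cauchy–Schwarz inequality,
$$\Omega(Z)^2\le|Z|^{2r-1}\int_Z(u^{(r)})^2. \tag{A.9}$$
Hence the first term of (A.6) is at most $Ch^{2r}\|u^{(r)}\|^2$. The last term and the cells of length $h$ contribute at most $C/(nh)$. By (A.5) and (A.8), it remains to show that
$$\sum_{J\in\mathcal B}H_J/n\le C\rho^2. \tag{A.10}$$

Fix $J\in\mathcal B_0$ and drop the subscript from $a_J,z_J,Z_J$. We claim that, if $c_0=c_0(r)$ is small,
$$H(z)|Z|\le C\int_ZH. \tag{A.11}$$
This is clear if $|Z|\le h$, so let $|Z|>h$. Let $q$ be the Taylor polynomial of $u$ at $z$ of degree $r-1$. By (iii) and equivalence of norms, on $Z$ we have
$$|u-q|+|Z|^k|(u-q)^{(k)}|\le2\Omega(Z)=2c_0|Z|^{k+2}|q^{(k+2)}(z)|\le\frac{Cc_0}{|Z|}\int_Z|q|.$$
For small $c_0$ it follows that $\int_Z|q|\le2\int_Z|u|$, and then that $\sup_ZV\le C|Z|^{-1}\int_Z|u|$. This proves (A.11) if the maximum defining $H(z)$ is attained in $Z$. If it is attained at a point outside $Z$, then $H\ge H(z)$ on the half of $Z$ facing that point, and (A.11) again holds.

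Now put $x=|Z|/h$ and $y=nh^{2r}\int_Z(u^{(r)})^2/H(z)$. By (ii), (iii) and (A.9),
$$1\le(h/|J|)^{2k+5}\le Cx^{2r-2k-5}y\le C(x+y)^{2r-2k-4}.$$
Therefore $1+\log(h/|J|)\le C(x+y)$. By (i) and (A.11), the intervals assigned to $J$ contribute to (A.10) at most
$$C\,\frac{H(z)}n\,(x+y)\le C\Big\{\frac1{nh}\int_ZH+h^{2r}\int_Z(u^{(r)})^2\Big\}.$$
Summing over $\mathcal B_0$ and using (iv) and (A.8) proves (A.10), and hence Theorem 2.2. ∎

For the corollary, recall that
$$2\pi\,\mathrm{MISE}(\hat f_h)=\int\Big\{|1-\varphi_K(hs)|^2|\varphi_f(s)|^2+\frac1n|\varphi_K(hs)|^2(1-|\varphi_f(s)|^2)\Big\}ds.$$
By (6), this is at least a constant times the integral in (5). Choose $\delta>0$ with $|\varphi_K|\ge1/2$ on $[\delta,2\delta]$. When $hs$ lies in this interval, the integrand is at least $c(K)/n$. So $\mathrm{MISE}(\hat f_h)\ge c(K)/(nh)$. Finally, $\mathrm{MISE}(\bar f)\le3\,\mathrm{MISE}(\hat f_h)$, since $\lfloor n/2\rfloor\ge n/3$. Now apply (5). ∎

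### A.5 Proof of Theorem 2.3

*Upper bound.* Take $u=f$ and $r=\lceil\beta\rceil$, and let $H$ be a large constant. Let $h\le1$ be a power of two with $h^\beta$ comparable to $\psi_n$. Then $N_u\le C/h$ and $\Omega(Z)\le L|Z|^\beta$. Put $\ell_0=n^{-1/(2k+5)}$, so that $(n\ell_0)^{-1/2}=\ell_0^{k+2}$.

Short cells occur only if $\theta=\beta-k-2>0$. In that case apply Lemma A.5 with $c_0=1/2$. Since $f^{(k+2)}$ is bounded, (ii) and (iii) give
$$c(\ell_0/|J|)^{k+5/2}\le a_J\le C\min(1,|Z_J|)^\theta.$$
The points $z_J$ lie in $[0,1]$, so $\sum_{\mathcal B_0}\min(1,|Z_J|)\le C$ by (iv). Put $\mu=(k+5/2)/\theta$. Summing a geometric series over the intervals assigned to each $J$, we obtain
$$\sum_{J\text{ short}}(\ell_0/|J|)^\mu\le C. \tag{A.12}$$
In particular, every short cell has $|J|\ge c\ell_0$.

Let $p<\infty$. Apart from the short cells, all terms in (A.6) are at most $C\psi_n^p$. By (A.12), the short cells contribute at most
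$$C\max_{c\ell_0\le\ell\le h}\ \ell\,(n\ell)^{-p/2}(\ell/\ell_0)^\mu.$$
This expression is a power of $\ell$, so its maximum is at an endpoint. At $c\ell_0$ it has order $\ell_0^{(k+2)p+1}$. At $h$ it has order $\psi_n^p$, because $(h/\ell_0)^\mu$ is comparable to $1/h$. Thus $\|\tau\|+\sigma^*\le C\rho_n$.

Let $p=\infty$. By (A.12), a piece of a short cell $J$ has rank at most $C(|J|/\ell_0)^\mu$ in the ordering by length. Hence $\nu_I\le C/(n\ell_0)$ for such a piece. A piece of a cell of length $2^ih$, $i\ge0$, has rank at most $C(i+1)n^C$, and hence $\nu_I\le C\log n/(nh)$. Since $f$ is bounded,
$$\sigma^*\le C\big[(n\ell_0)^{-1/2}+\{\log n/(nh)\}^{1/2}\big]\le C\rho_n.$$
The bounds on $\tau_J$ in A.3 give $\|\tau\|\le C\rho_n$. In both cases (A.5) proves (i).

*Lower bound.* The term $\psi_n$ is the unrestricted lower bound. For the other term we use a $k$th derivative which dips slightly below zero. A similar device underlies the counterexample of Shvedov (1981) in shape-preserving approximation.

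Translate the support to $[-1/2,1/2]$. Let $b(x)=\exp\{-1/(1-4x^2)\}$ inside this interval, and zero elsewhere. Let $q$ be the Taylor polynomial at zero, of degree $k+2$, of $\{(1+x^{k+2})/b(x)\}^{1/2}$. Let $f_0$ be the density proportional to $bq^2$. Then $f_0(0)>0$ and $f_0^{(k)}(x)=ax^2+O(|x|^3)$ with $a>0$. Also $m=S(f_0)$ is finite, since $f_0^{(k)}$ is $b$ times a rational function.

Choose $\delta\in(0,1/2)$ so that $f_0\ge c$ and $f_0^{(k)}(x)\ge ax^2/2$ for $|x|\le\delta$. Choose $\zeta\in C^\infty$ with compact support in $(-\delta,\delta)$ such that $\int\zeta=0$, $\zeta^{(k)}$ equals a constant $\eta>0$ on $[-\delta/2,\delta/2]$, and $\sup|\zeta^{(k)}|<a\delta^2/16$. For small $\ell>0$ define the densities
$$f_\ell(x)=f_0(x)-\ell^2\zeta(x),\qquad g_\ell(x)=f_\ell(x)+\ell^{k+2}\zeta(x/\ell).$$
The $f_\ell$ lie in the Hölder class when $L\ge L_0(\beta,k)$.

The two perturbations cancel in $g_\ell^{(k)}$ for $|x|\le\ell\delta/2$. For $\ell\delta/2<|x|\le\delta$, their sum is smaller in modulus than $f_0^{(k)}$. Hence $S(g_\ell)=m$. On the other hand, $f_\ell^{(k)}\le-\eta\ell^2/2$ on $|x|\le c\ell$. We claim that
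$$S(v)\le m\quad\text{implies}\quad\|v-f_\ell\|\ge c\,\ell^{k+2+1/p}. \tag{A.13}$$

Fix $m+2$ nonzero, nonnegative smooth functions, supported in disjoint closed intervals on which $f_0^{(k)}\ne0$. Choose them so that the signs of $f_0^{(k)}$ on these intervals follow its pattern, with the positive stretch around zero represented once on each side of zero. Between those two insert $\omega(x/\ell)$, where $\omega\ge0$ is a fixed smooth bump with sufficiently small support around zero.

For small $\ell$, the integrals of $f_\ell^{(k)}$ against these $m+3$ functions alternate in sign. The inserted one has modulus at least $c\ell^3$, and the others at least $c$. Replace $f_\ell$ by $v$, defining the integrals by parts. By Hölder's inequality, they change by at most $C\ell^{1-1/p-k}\|v-f_\ell\|$ and $C\|v-f_\ell\|$, respectively. If the bound in (A.13) fails with a small constant, the signs therefore still alternate. They then also alternate for a sufficiently narrow normal convolution of $v$, so $S(v)\ge m+2$. This proves (A.13).

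Finally, $\int(g_\ell-f_\ell)^2/f_\ell\le C\ell^{2k+5}$. Take $\ell=c_1n^{-1/(2k+5)}$, with $c_1$ so small that the $\chi^2$ divergence of the sample law under $g_\ell$ from that under $f_\ell$ is at most $(1-\alpha)^2$. Their total variation distance is then at most $(1-\alpha)/2$. Honesty at $g_\ell$ gives
$$P_{f_\ell}\{S(T)\le m\}\ge(1-\alpha)/2,$$
and (A.13) proves (ii). ∎

For Remark 2.3, apply (A.13) to $v=E_{g_\ell}T$. The Cauchy–Schwarz inequality gives $\|v-f_\ell\|\le\sqrt2\,R(T,f_\ell)$.

### A.6 Proof of Theorem 2.4

For $a>0$ let $w=(\tilde f-a)_+$. Since $\tilde f$ is analytic and vanishes at infinity, it takes the value $a$ finitely often, and $w$ has compact support. Clearly $S(w)\le S(\tilde f)$ for $k=1$. For $k=2$, suppose $w\not\equiv0$ and consider a component of $\{\tilde f<a\}$. On its closure $w''$ consists of nonnegative point masses. The function $\tilde f$ cannot be concave on the component, since it is bounded and lies below its value at each finite endpoint. So $\tilde f''$ is positive somewhere in the component, and again $S(w)\le S(\tilde f)$.

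Suppose that $\int\tilde f_+>1$. Choose $a$ so that $\int w=1$, and put $\tilde f^*=w$. With $e=\tilde f-f$,
$$(w-f)_+=(e-a)_+,\qquad (w-f)_-\le a+e_-,\qquad\int(w-f)_-=\int(e-a)_+.$$
For $p<\infty$, split according to whether $(w-f)_-\le2a$. This gives
$$\int(w-f)_-^p\le(2a)^{p-1}\int(e-a)_++2^p\int e_-^p\le2^{p-1}\int e_+^p+2^p\int e_-^p.$$
Hence $\|w-f\|\le2\|e\|$. For $p=\infty$ the same bound holds because $a\le\|e\|$; otherwise we would have $\int w<1$.

Suppose that $\int\tilde f_+\le1$. Choose $a$ so small that $\|w-\tilde f_+\|\le\varepsilon/2$. Then $\|w-f\|\le\|\tilde f-f\|+\varepsilon/2$ and $\int w<1$. If $w\equiv0$, let $\tilde f^*$ be a normal density of norm at most $\varepsilon/2$, which has $S=k$.

Otherwise choose $x_0$ and $0<\eta<\min\{w(x_0),1,\varepsilon^2/4\}$. Put $\tilde f^*=w$ to the left of $x_0$, and
$$\tilde f^*(x)=\max\{w(x),\eta e^{-\gamma(x-x_0)}\},\qquad x\ge x_0,$$
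where $\gamma>0$ is chosen to make the total mass one. The added function has height at most $\eta$ and mass at most one, so its norm is at most $\varepsilon/2$.

By analyticity, $w$ is changed on finitely many intervals. On each of them the new function is decreasing and convex, with convex corners at the ends. The old function decreases somewhere in the interval. It is also not concave there: it lies below its chord if the interval is bounded, and it falls from a positive value to the constant zero if the interval is unbounded. Thus $S(\tilde f^*)\le S(w)$ for $k=1,2$. ∎

## References

Bretagnolle, J. and Huber, C. (1979) Estimation des densités: risque minimax, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 119-137.

Cheng, M.-Y., Choi, E., Fan, J. and Hall, P. (2000) Skewing methods for two-parameter locally parametric density estimation, *Bernoulli*, 6, 169-182.

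Choi, E. and Hall, P. (1998) On bias reduction in local linear smoothing, *Biometrika*, 85, 333-345.

Davies, P.L. and Kovac, A. (2004) Densities, spectral densities and modality, *The Annals of Statistics*, 32, 1093-1136.

Davies, P.L., Kovac, A. and Meise, M. (2009) Nonparametric regression, confidence regions and regularization, *The Annals of Statistics*, 37, 2597-2625.

DeVore, R.A. (1977) Monotone approximation by splines, *SIAM Journal on Mathematical Analysis*, 8, 891-905.

Donoho, D.L. (1988) One-sided inference about functionals of a density, *The Annals of Statistics*, 16, 1390-1420.

Dümbgen, L. and Walther, G. (2008) Multiscale inference about a density, *The Annals of Statistics*, 36, 1758-1785.

Giné, E. and Nickl, R. (2016) *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, Cambridge.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003) Correction of density estimators that are not densities, *Scandinavian Journal of Statistics*, 30, 415-427.

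Karlin, S. (1968) *Total Positivity*, Vol. I, Stanford University Press, Stanford.

Khasminskii, R.Z. (1978) A lower bound on the risks of nonparametric estimates of densities in the uniform metric, *Theory of Probability and its Applications*, 23, 794-798.

Kim, C., Park, B.-U. and Kim, W. (undated) On bias reduction in kernel density estimation, Manuscript.

Li, H., Munk, A., Sieling, H. and Walther, G. (2020) The essential histogram, *Biometrika*, 107, 347-364.

Mammen, E. (1991) Nonparametric regression under qualitative smoothness assumptions, *The Annals of Statistics*, 19, 741-759.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013) Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features, *The Annals of Statistics*, 41, 1299-1328.

Shvedov, A.S. (1981) Orders of coapproximation of functions by algebraic polynomials, *Mathematical Notes*, 29, 63-70.

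Silverman, B.W. (1981) Using kernel density estimates to investigate multimodality, *Journal of the Royal Statistical Society*, Ser. B, 43, 97-99.

Silverman, B.W. (1986) *Density Estimation for Statistics and Data Analysis*, Chapman and Hall, London.

Wand, M.P. and Jones, M.C. (1995) *Kernel Smoothing*, Chapman and Hall, London.
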